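# WHEN DO GRADIENT SIGNS DETERMINE THE ACTIVE CONSTRAINTS IN FLEXIBILITY ANALYSIS?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The active constraint strategy of Grossmann and Floudas chooses its subproblems from the signs of the derivatives with respect to the controls. This paper characterizes the sign patterns for which that choice is exact for every continuous model whose constraints are, in each control, either constant or strictly monotone and unbounded in both directions. They are the patterns without a "conflict cycle", and a matching algorithm recognizes them. No convexity is required. For models that are also monotone in the uncertain parameters, a second graph condition decides when signs guarantee a vertex critical point. Evaluation counts and two-sided specifications are also treated.

**Scope**—Signs of derivatives are often known from physical reasoning even when a model is too complicated for its curvature to be checked. Grossmann and Floudas [1] use these signs to list the sets of constraints that may limit flexibility. Their guarantees, however, rest on generalized convexity, and both of their nonlinear examples have a single control. The question addressed here is how much of flexibility analysis is justified by the signs alone when there are several controls. All results concern the whole class of models that share a pattern. A particular model with an unfavorable pattern may still be well behaved.

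**Conclusions and Significance**—For the monotone models above, with $n$ controls, sign patterns fall into two classes. Without conflict cycles, the inner problem behaves like a convex one. Local solutions are global, at most $n+1$ constraints account for any infeasibility, and the feasibility test has an exact single-level formulation without derivatives. For Lipschitz constraints and a known box containing a solution, $O(n^2\log(1/\varepsilon))$ model evaluations solve the inner problem to accuracy $\varepsilon$. With a conflict cycle, the sign rule fails for some linear model, spurious local solutions occur, and a deterministic method needs at least of order $1/\varepsilon$ evaluations. If rows of the pattern may be repeated, the number of limiting constraints is then unbounded. Finally, signs guarantee a vertex critical point exactly when they guarantee that adjusting the controls does not improve the worst case.

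## INTRODUCTION

The feasibility test of Halemane and Grossmann [2] and the flexibility index of Swaney and Grossmann [3] are max–min–max problems. Two shortcuts are commonly used to solve them:

(1) replacing the minimization over the controls by small systems of active constraints [1];

(2) restricting the uncertain parameters to the vertices of their range [2, 3].

The second shortcut is justified in [3] by quasi-convexity. The sufficient conditions in [1] for the first require constraints that are both quasi-concave and strictly quasi-convex in the controls, so that their level sets in the controls are half-spaces. General nonconvex models are handled by global optimization, as in Floudas *et al.* [4].

The sign rule of [1] is closely related to monotonicity analysis [5] and activity analysis [6]. These derive *necessary* conditions for a set of constraints to be active. For linear systems, qualitative matrix theory [7–9] describes when a given set of vectors is positively dependent whatever the magnitudes of its entries. The sets that occur in Theorem 1(b) below are, after transposition, the simplex matrices of that theory. Iwata and Kakimura [10] studied linear programs that can be solved from signs.

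For nonlinear *equations*, signed graphs give conditions for injectivity [11] and for monotone steady-state response [12]. Hollender *et al.* [13] showed that some monotonicity conditions permit root finding in polylogarithmically many evaluations, while others require of order $1/\varepsilon$. Basu *et al.* [14] proved a Helly theorem for a different notion of monotone set, under hypotheses on the intersections. To the author's knowledge, the sign patterns that validate either shortcut for nonlinear inequalities have not been characterized before.

The strategy is reviewed first. Exactness, cost, vertex solutions and two-sided specifications are then taken up in turn. Proofs are given in the Appendices.

## REVIEW OF THE ACTIVE CONSTRAINT STRATEGY

Fix a design, and let $f_j(z,\theta)\le0$, $j\in J$, be its $m$ constraints. The controls are $z\in\mathbb R^n$, with $n\ge1$, and the parameters $\theta$ range over a compact box $T$ with nonempty interior. Define

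$$\Phi(z,\theta)=\max_{j\in J}f_j(z,\theta),\qquad \psi(\theta)=\inf_z\Phi(z,\theta),\qquad \chi=\max_{\theta\in T}\psi(\theta).\tag{1}$$

For continuous constraints, $\psi$ is upper semicontinuous, so the last maximum is attained. A maximizer is a *critical point*.

The Kuhn–Tucker conditions for the inner problem include

$$\sum_j\lambda_j\nabla_zf_j=0,\qquad\lambda\ge0,\qquad\sum_j\lambda_j=1.\tag{2}$$

The strategy of [1] retains the sets $K$ for which the signs of the gradients allow (2). For each of them it maximizes over $\theta$ the quantity

$$u_K(\theta)=\sup\{u:\ f_j(z,\theta)=u\ \text{ for all }j\in K,\ \text{for some }z\},\tag{3}$$

and it reports the largest result as $\chi$. Neither the multipliers nor the remaining constraints appear in (3).

### Example 1

Let $3\le\theta\le4$ and

$$f_1=2z_1+z_2-1,\quad f_2=-z_1-2z_2-1,\quad f_3=z_1-z_2-\theta,\quad f_4=-2z_1+z_2-1.$$

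The constraints are linear, and any two gradients are independent. Since $5f_1+4f_2+3f_4=-12$ and $\Phi(0,\theta)=-1$, the design is feasible with $\chi=-1$.

The set $\{1,2,3\}$ has both signs in each control, so the sign rule retains it. Its equations give $u=\theta-2$, which reaches 2. The design is therefore wrongly declared infeasible. Computing the multipliers would reveal the error, but the signs do not. The cause is that $f_1$ and $f_2$ oppose each other in two controls at once.

## SIGN PATTERNS AND CONFLICT CYCLES

A *sign pattern* is an $m\times n$ matrix $S=(s_{ji})$ with entries $0,\pm1$. A *model* of $S$ consists of continuous functions $f_j$ on $\mathbb R^n\times T$ such that, when all other arguments are fixed:

- $f_j$ is constant in $z_i$ if $s_{ji}=0$;
- $s_{ji}f_j$ is strictly increasing in $z_i$, from $-\infty$ to $+\infty$, if $s_{ji}\ne0$.

Suppose the constraints are given, with this strict monotonicity, only on a compact box of controls with projection $\Pi$. Extend them as $f_j(\Pi z,\theta)+\sum_is_{ji}(z-\Pi z)_i$, and append the bounds as constraints. This gives a model with the same feasible region.

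A nonempty set $K\subseteq J$ is a *candidate* if every column of $S$, restricted to $K$, is either zero or contains both signs. This is the sign rule for (2), with $\lambda$ supported on $K$. A candidate is *minimal* if it contains no other. Write $N(K)$ for the set of controls that occur in $K$.

The union $J^\circ$ of all candidates is the *core*. To find it, repeatedly choose a column that is nonzero and one-signed on the remaining rows, and delete the rows in which it occurs. No row of a candidate is ever deleted, and a nonempty remainder is a candidate. If every control has both bounds, then $J^\circ=J$. The core is assumed nonempty throughout, since otherwise $\psi\equiv-\infty$ (Lemma 2).

A *conflict cycle* consists of distinct controls $i_1,\dots,i_k$ and rows $j_1,\dots,j_k,\ j_{k+1}=j_1$, with

$$s_{j_ti_t}=-s_{j_{t+1}i_t}\ne0,\qquad t=1,\dots,k.\tag{4}$$

Thus relieving each constraint through the indicated control burdens the next constraint. Necessarily $k\ge2$. If a row is repeated, the part between its two occurrences is a shorter cycle, so the rows can be taken distinct. The pattern is *acyclic* if its core contains no conflict cycle. Every pattern with one control is acyclic.

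Form a graph $G$ with two nodes $i^+,i^-$ for each control, and let $M$ be the matching of the edges $i^+i^-$. For each core row $j$, join pairwise the nodes $i^{s_{ji}}$ with $s_{ji}\ne0$. By (4), conflict cycles correspond to cycles that alternate between $M$ and the other edges. This gives the following.

*Property 1*—The pattern is acyclic if and only if $M$ is the only perfect matching of $G$.

The condition can be tested in polynomial time [15]. The same translation of an acyclicity condition into uniqueness of a matching is used for proof nets in logic [16].

## EXACTNESS OF THE STRATEGY

**Theorem 1.** *For a sign pattern $S$, the following are equivalent.*

(a) *$S$ is acyclic.*

(b) *Every minimal candidate satisfies $|K|=|N(K)|+1$.*

(c) *In every model, $\psi(\theta)=\max_Ku_K(\theta)$ for all $\theta$, where $K$ ranges over the minimal candidates.*

(d) *In every model, every local minimizer of $\Phi(\cdot,\theta)$ is global.*

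(e) *There is a number $h$ with the following property. In every model of every pattern obtained by repeating rows of $S$, an infeasible system $f_j(\cdot,\theta)\le0$ contains an infeasible subsystem of at most $h$ constraints.*

*If these conditions hold, one can take $h=n+1$. Moreover, for each minimal candidate the equations in (3) have exactly one solution $(u,z_{N(K)})$, and*

$$u_K(\theta)=\min_z\max_{j\in K}f_j(z,\theta)=\max_z\min_{j\in K}f_j(z,\theta).\tag{5}$$

*If they fail, then (c) fails for a linear model, and (d) and (e) fail for smooth models.*

Condition (b) is a structural form of the rule in [1] that the active constraints outnumber the controls by one. Only the controls that occur in $K$ are counted, so sets with fewer than $n+1$ members must be admitted.

For an acyclic pattern, the proof also shows that every candidate $K$ and every $z$ satisfy

$$\min_{j\in K}f_j(z,\theta)\le\psi(\theta).\tag{6}$$

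Hence one operating point at which all constraints of a candidate are violated proves that no adjustment can restore feasibility. Three consequences follow for acyclic patterns.

First, suppose the constraints are differentiable and the derivatives have exactly the signs $S$. The support of $\lambda$ in (2) is then a candidate, so every Kuhn–Tucker point of the inner problem has the value $\psi(\theta)$.

Second, the stationarity conditions can be removed from the mixed-integer formulation of [1]. They are identified there as the main difficulty of the nonlinear case. By (6) and Theorem 1(c),

$$\begin{aligned}\chi=\max_{\theta\in T,\ z,\ u,\ y}\ &u\\ \text{s.t. }\ &f_j(z,\theta)\ge u&&\text{whenever }y_j=1,\\ &y_j\le\sum_{k:\ s_{ki}=-s_{ji}}y_k&&\text{whenever }s_{ji}\ne0,\\ &\sum_jy_j\ge1,\quad y\in\{0,1\}^m.\end{aligned}\tag{Q}$$

The constraints on $y$ state that its support is a candidate. For the flexibility index, suppose that the nominal point is feasible and that the pattern holds on the scaled boxes $T(\delta)$. The index is then the infimum of $\delta$ under the same constraints, with $\theta\in T(\delta)$ and $u>0$.

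Third, if the constraints are jointly quasi-concave in $(z,\theta)$, then (5) shows that each $u_K$ is quasi-concave. For acyclic patterns, this is the conclusion of Theorem 2 of [1] without its hypothesis of strict quasi-convexity. In the absence of such curvature information, (Q) remains exact but must be solved globally.

### Example 2

A reactor has throughput $q$ and temperature $T_r$ as bounded controls. Its conversion $X$ is strictly decreasing in $q$ and strictly increasing in $T_r$, and $qX$ is strictly increasing in $q$. With $H>0$ the heat of reaction, the constraints are as follows.

| Constraint | Function | Sign in $q$ | Sign in $T_r$ |
|---|---|---|---|
| Conversion | $X_{\min}-X$ | $+$ | $-$ |
| Heat removal | $HqX-Q_{\max}$ | $+$ | $+$ |
| Feed to be processed | $D-q$ | $-$ | $0$ |

Only the first two rows involve both controls, and they agree in $q$. The pattern is therefore acyclic, and (Q) is exact whatever the kinetics. If the last constraint is replaced by a product demand $D-qX$, it forms a conflict cycle with heat removal. Signs then no longer suffice.

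## COST OF THE INNER PROBLEM

Fix $\theta$, and discard the rows outside the core, which does not change $\psi$. An *evaluation* returns all constraint values at one point $z$.

**Theorem 2.** *Let $S$ equal its core, and let $0<\varepsilon<1/2$. Consider the models whose constraints are 1-Lipschitz in $z$ for the maximum norm, and for which $\Phi$ has a minimizer in $C=[-\frac12,\frac12]^n$.*

(a) *If $S$ is acyclic, a point with $\Phi\le\psi+\varepsilon$ can be found with $\lceil n(n+1)\ln(1/\varepsilon)\rceil$ evaluations.*

(b) *If $S$ is acyclic, such a point can also be found with $O(n\,\ell^{\,1+\log_2(n+1)})$ evaluations, where $\ell=\lceil\log_2(3+1/\varepsilon)\rceil$, using polynomially many arithmetic operations per evaluation.*

(c) *If $S$ is not acyclic, there is $c(S)>0$ such that, for all small $\varepsilon$, every deterministic method that determines $\psi$ within $\varepsilon$ needs at least $c(S)/\varepsilon$ evaluations on some model. This holds even for smooth models, with all derivatives returned.*

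The method in (a) follows the centerpoint scheme for convex problems [17]. Balanced points for nonconvex cuts were also used by Chen *et al.* [18] for contraction maps. Here each evaluation excludes an orthant:

1. Begin with the region $C$.
2. Choose a point $z$ such that, for each row $j$, the orthant $z+O_j$ contains at least the fraction $1/(n+1)$ of the volume of the region. Here $O_j=\{v:s_{ji}v_i\ge0\text{ for all }i\}$.
3. Evaluate at $z$, select a largest constraint $j$, remove $z+O_j$ from the region, and return to step 2.

Acyclicity makes step 2 possible. That step requires volume computations, and no polynomial bound on their cost is claimed.

## VERTEX CRITICAL POINTS

Now let a second sign matrix $R=(r_{jp})$ be given. In a model of $(S,R)$, the function $r_{jp}f_j$ is nondecreasing in $\theta_p$, and $f_j$ is constant in $\theta_p$ when $r_{jp}=0$. Conflict cycles are allowed in this section.

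The parameter $p$ is *opposed* if there are core rows $j_0,\dots,j_k$ and distinct controls $i_1,\dots,i_k$ with

$$r_{j_0p}=+1,\qquad r_{j_kp}=-1,\qquad s_{j_{t-1}i_t}=-s_{j_ti_t}\ne0\quad(t=1,\dots,k).\tag{7}$$

To test this, add nodes $p^+$ and $p^-$ to $G$, and join $p^\pm$ to the nodes of the core rows with $r_{jp}=\pm1$. A path (7) is an augmenting path for $M$. It therefore exists exactly when the enlarged graph has a perfect matching.

**Theorem 3.** (i) *In every model of $(S,R)$, some critical point has all unopposed parameters at their bounds. Moreover, $\chi$ is unchanged if, in each constraint separately, the unopposed parameters are set to the bounds that are worst for that constraint.*

(ii) *The following are equivalent:*

(a) *no parameter is opposed;*

(b) *every model has a critical point at a vertex of $T$;*

(c) *every model satisfies $\chi=\inf_z\max_{\theta\in T}\Phi(z,\theta)$.*

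In (c) the controls are fixed before the parameters are known. Thus, whenever adjustment of the controls can improve the worst case, a vertex theorem needs information beyond signs.

Earlier conditions for the optimality of fixed decisions combine convexity with constraint-wise uncertainty [19, 20]. Theorem 3 needs no convexity and allows constraints to share parameters. The paths (7) and the exchange argument in the proof have a Boolean counterpart in the resolution paths of Van Gelder [21].

### Example 3

The heat exchanger network in Example 3 of [1] includes the constraints

$$f_1=-25+Q_c(1/F-0.5)+10/F,\qquad f_4=260-(250+Q_c)/F,$$

with control $Q_c$ and uncertain flowrate $F\in[1,1.8]$. For $Q_c\ge0$, these have opposite signs in $Q_c$ and also in $F$. They form a path (7) with $k=1$, the shortest structure that permits a nonvertex critical point. Such a point is indeed found in [1], at $F\approx1.372$.

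## SPECIAL CASE OF TWO-SIDED SPECIFICATIONS

A specification $a\le g\le b$ on a function of several controls produces a conflict cycle. Its two sides, however, are not unrelated functions. To use this information, let some rows be grouped into disjoint *pairs* $\{j,j'\}$ with $s_{j'}=-s_j$. A *paired model* is one in which $f_j+f_{j'}=c_j(\theta)$ is independent of $z$ for each pair. A set of rows is *pair-free* if it contains no pair.

**Theorem 4.** *Suppose that each control has a lower and an upper bound among the rows. The following are equivalent.*

(a) *There is no pair-free conflict cycle.*

(b) *In every paired model, $\psi(\theta)$ is the largest of the numbers $c_j(\theta)/2$, over the pairs, and $u_K(\theta)$, over the pair-free minimal candidates.*

(c) *In every paired model, every local minimizer of $\Phi(\cdot,\theta)$ is global.*

*Deciding (a), given the pattern and its pairs, is coNP-complete.*

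A monotone equation is a pair with $c_j=0$. Under (a), the theorem therefore also gives an exact feasibility criterion when bounded state variables are kept alongside the controls.

## DISCUSSION

The results identify what the sign information used in [1] can establish. Conflict cycles govern the reduction to active sets, and conflict paths govern the reduction to vertices. For one-sided constraints, both conditions can be checked by matching before any numerical work is done. The guarantees complement those based on convexity, since convex models may have conflict cycles and acyclic models may be far from convex.

Acyclicity is a real restriction, but it does not require sparsity. Take two systems without conflict cycles on disjoint sets of controls. Introduce one new control, in which any rows of the first system may increase and any rows of the second may decrease. The result has no conflict cycle, and Lemma 8 shows that every pattern without conflict cycles is built in this way.

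Two limitations remain. Acyclicity does not remove the global search over opposed parameters, and it does not make the list of candidates short. Also, it is left open whether the inner problem can be solved with total work polynomial in $m$, $n$ and $\log(1/\varepsilon)$. Theorem 2 gives polynomially many evaluations by one method and quasi-polynomial total work by another.

## APPENDIX A

### Proof of Theorem 1

The parameter $\theta$ is fixed and omitted. A *realization* is a real matrix $A$ with sign pattern $S$. Its rows are $a_j$, and $A_K$ is the submatrix on the rows $K$. Lemma 1 and the connectedness argument in Lemma 6 are standard devices of qualitative matrix theory [7–9]. Lemma 4 is a form of the first monotonicity principle [5].

**Lemma 1.** *Every candidate $K$ has a realization with $\sum_{j\in K}a_j=0$. If $K$ is minimal and a realization satisfies $\lambda^TA_K=0$ with $0\ne\lambda\ge0$, then $\lambda>0$ and $\operatorname{rank}A_K=|K|-1$. In particular, $|K|\le|N(K)|+1$ for minimal $K$.*

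*Proof:* In each nonzero column of $K$, let the positive entries sum to 1 and the negative entries to $-1$. This proves the first claim. The support of a nonzero nonnegative dependence is a candidate, so minimality gives $\lambda>0$. If there were a second independent dependence, adding a suitable multiple of it to $\lambda$ would give a nonzero nonnegative dependence with smaller support. ∎

**Lemma 2.** *Given $z$ and a real $u$, the controls outside $N(J^\circ)$ can be changed so that $f_j\le u$ for all $j\notin J^\circ$. Hence $\psi=\inf_z\max_{j\in J^\circ}f_j$.*

*Proof:* Consider the stages of the deletion procedure in reverse order. The rows deleted at one stage share a control, in which they all have the same sign. Moving this control far enough brings them all below $u$. It occurs neither in the core nor in rows deleted later, so the rows already treated are unaffected. ∎

**Lemma 3.** *Let $K$ be a candidate containing no conflict cycle, and let $v\in\mathbb R^n$ be nonzero on $N(K)$. Then some $j\in K$ has $s_{ji}v_i\ge0$ for all $i$, with strict inequality for at least one $i$. Consequently, for all $z$ and $z'$,*

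$$\min_{j\in K}f_j(z)\le\max_{j\in K}f_j(z'),\tag{A1}$$

*and the inequality is strict if $z$ and $z'$ differ on $N(K)$.*

*Proof:* Suppose there is no such row. Choose $i_0\in N(K)$ with $v_{i_0}\ne0$. Given $i_{t-1}$, the candidate property provides $j_t\in K$ with $s_{j_ti_{t-1}}v_{i_{t-1}}>0$. By supposition, there is then a control $i_t$ with $s_{j_ti_t}v_{i_t}<0$.

At the first repetition $i_a=i_b$, $a<b$, the controls $i_{a+1},\dots,i_b$ and rows $j_{a+1},\dots,j_b$ satisfy (4). This is a contradiction.

For (A1), take $v=z'-z$. The row just found has $f_j(z')>f_j(z)$. If $v$ vanishes on $N(K)$, then (A1) is trivial. ∎

**Lemma 4.** *In any model, the set of largest constraints at a local minimizer of $\Phi$ contains a candidate.*

*Proof:* Otherwise this active set is not a candidate, so some column is nonzero and one-signed on it. Move that control slightly in the favorable direction. The active constraints containing it decrease strictly, the other active constraints are unchanged, and the inactive ones stay below the old value of $\Phi$.

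Either $\Phi$ decreases, which is impossible, or the new point is a local minimizer with a strictly smaller active set. Repeating the step gives a contradiction. ∎

**Lemma 5.** *If $S$ is acyclic, $\Phi$ attains its infimum.*

*Proof:* By Lemma 2, it suffices to show that $\max_{j\in J^\circ}f_j$ is coercive in the controls $N(J^\circ)$. Take a sequence of these controls with norm tending to infinity. Pass to a subsequence along which each coordinate converges in $[-\infty,\infty]$.

Set $v_i=\pm1$ for coordinates tending to $\pm\infty$, and $v_i=0$ otherwise. In the row given by Lemma 3 for $K=J^\circ$, each $s_{ji}z_i$ is bounded below and at least one tends to $+\infty$. Monotonicity and unboundedness then give $f_j\to+\infty$. ∎

*Proof that (a) implies the other assertions:* Inequality (6) follows from (A1). At a local minimizer $z^*$, Lemma 4 gives a minimal candidate $K$ with $f_j(z^*)=\Phi(z^*)$ for $j\in K$. By (6), $\Phi(z^*)\le\psi$, which proves (d).

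A minimizer exists by Lemma 5, and its minimal candidate has $u_K\ge\psi$. By (6), no candidate has $u_K>\psi$. This proves (c).

For the same $K$, (A1) gives $\max_{j\in K}f_j\ge\psi$ everywhere, and Lemma 1 gives $|K|\le n+1$. An infeasible system has $\psi>0$, since the infimum is attained. Repeating rows preserves acyclicity, because (4) does not require distinct rows. This proves (e) with $h=n+1$.

Now let $K$ be any minimal candidate. For a realization as in Lemma 1, Lemma 3 shows that $A_Kv\ne0$ whenever $v$ is nonzero on $N(K)$. Hence $|N(K)|=\operatorname{rank}A_K=|K|-1$, which is (b).

Finally, apply Lemmas 4 and 5 to the subsystem $K$ alone. At its minimizer, all constraints of $K$ are equal. Together with (A1), this gives (5). If two solutions of the equations differed on $N(K)$, the strict form of (A1) would give both $u<u'$ and $u'<u$. ∎

**Lemma 6.** *If $S$ is not acyclic, there are a minimal candidate $K$ and a realization $A'$ such that $|N(K)|\ge|K|$ and $a'_j\cdot v=-1$ for all $j\in K$, for some $v$.*

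*Proof:* Begin with the rows of a conflict cycle in the core. Set $v_{i_t}=-s_{j_ti_t}$, and set the other components of $v$ to zero. Two properties hold and will be maintained:

- every chosen row has a control $i$ with $s_{ji}v_i<0$;
- every control with $v_i\ne0$ has both signs among the chosen rows.

If the chosen rows do not form a candidate, some control $i$ occurs in them with only one sign $\sigma$. Then $v_i=0$. Add a core row having sign $-\sigma$ in column $i$, and set $v_i=\sigma$. Both properties persist.

The process ends with a candidate. Let $K$ be a minimal candidate inside it. In each row of $K$, make an entry with $s_{ji}v_i<0$ dominant, and rescale the row. This gives $A'$.

Suppose $|N(K)|<|K|$. By Lemma 1, $|N(K)|=|K|-1$. Consider, within the convex set of realizations, those for which $A_K$ has a nonzero nonnegative dependence. This subset is nonempty by Lemma 1, and it is relatively closed because the dependence can be normalized to the unit simplex.

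It is also relatively open. Indeed, by Lemma 1, the dependence is strictly positive and is proportional to the vector of signed maximal minors of $A_K$ on the columns $N(K)$. These minors vary continuously.

The subset therefore contains every realization. This contradicts $a'_j\cdot v=-1$ for all $j\in K$. ∎

**Lemma 7.** *If $S$ is not acyclic, there are a control $i$, a row $j_*$, and constants $\kappa,\tau,\lambda_*>0$ with the following property. Every $\kappa$-Lipschitz function $g:\mathbb R\to[-\tau,\tau]$ defines a 1-Lipschitz model, consisting of fixed affine functions with the term $g(z_i)/\lambda_*$ added to row $j_*$, such that:*

(i) *$\Phi(z)\ge g(z_i)$ for all $z$;*

(ii) *for each $|t|\le\tau$, there is $z(t)\in C=[-\frac12,\frac12]^n$ with $z_i(t)=t$ and $\Phi(z(t))=g(t)$.*

*Proof:* Take $K$ from Lemma 6. By Lemma 1, choose a realization $A$ and $\lambda>0$ with $\lambda^TA_K=0$ and $\sum_{j\in K}\lambda_j=1$. Scale $A$ so that $\|a_j\|_1\le1/2$ for all $j$.

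Since $\operatorname{rank}A_K=|K|-1<|N(K)|$, there is $v$ with $A_Kv=0$ and $v_i=1$ for some $i\in N(K)$. Choose $j_*\in K$ containing $i$, and put $\lambda_*=\lambda_{j_*}$ and $\kappa=\lambda_*|a_{j_*i}|/2$. Define

$$f_{j_*}=a_{j_*}\cdot z+g(z_i)/\lambda_*,\qquad f_j=a_j\cdot z\ \ (j\in K\setminus\{j_*\}),\qquad f_j=a_j\cdot z-1\ \ (j\notin K).$$

The choice of $\kappa$ makes this a 1-Lipschitz model of $S$. Since $\sum_{j\in K}\lambda_jf_j=g(z_i)$, (i) holds.

The range of $A_K$ is $\lambda^\perp$. Hence there is $w$ with $a_j\cdot w=1$ for $j\in K\setminus\{j_*\}$ and $a_{j_*}\cdot w=1-1/\lambda_*$. After subtracting a multiple of $v$, assume $w_i=0$.

At $z(t)=tv+g(t)w$, every constraint of $K$ equals $g(t)$. Choose $\tau\le1/2$ so small that $tv+\gamma w\in C$ whenever $|t|,|\gamma|\le\tau$. The other constraints are at most $-3/4$ on $C$, which proves (ii). ∎

*Proof that (b)–(e) fail when (a) fails:* Lemma 6 contradicts (b).

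For (c), take $f_j=a'_j\cdot z-1$ for all $j$. Then $\psi\le-1$. At $z=-tv$, all constraints of $K$ equal $t-1$, so $u_K=+\infty$.

For (d), choose a smooth $g$ in Lemma 7 with a local minimum at some $t_0\in(-\tau,\tau)$ and a lower value elsewhere in that interval. By (i) and (ii), $z(t_0)$ is a local minimizer of $\Phi$ that is not global.

For (e), fix $k\ge2$. Take smooth functions $\beta_1,\dots,\beta_k$ with values in $[0,1]$, disjoint supports in $(-\tau,\tau)$, and $\beta_r(t_r)=1$. Use $k$ copies of row $j_*$, the $r$th with the function

$$g_r=\eta\Big(1-2\sum_{q\ne r}\beta_q\Big),$$

where $\eta>0$ is small enough for Lemma 7. Any nonempty collection of these copies acts like a single row with the maximum of their functions.

Since $\max_rg_r\equiv\eta$, the whole system is infeasible. Since $\max_{q\ne r}g_q(t_r)=-\eta$, deleting any one copy makes it feasible. Every infeasible subsystem therefore contains all $k$ copies, and $k$ is arbitrary. ∎

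## APPENDIX B

### Proof of Theorem 2

Kotzig's theorem [22] states that if a nonempty finite graph has exactly one perfect matching, then some edge of that matching is a bridge.

**Lemma 8.** *Suppose a pattern with at least one control has no conflict cycle among its rows. Then there are a control $i$, a partition $N^+\cup N^-$ of the other controls, and a partition $J^+\cup J^-$ of the rows, such that:*

- *rows of $J^+$ involve only $N^+\cup\{i\}$ and have $s_{ji}\ge0$;*
- *rows of $J^-$ involve only $N^-\cup\{i\}$ and have $s_{ji}\le0$.*

*Some of the parts may be empty.*

*Proof:* Build $G$ from all the rows. Its perfect matching $M$ is unique, so some edge $i^+i^-$ is a bridge. Delete this edge, and let $X$ be the component of $i^+$.

The two nodes of any other control lie both inside or both outside $X$. The nodes of any row form a clique, so they also lie all inside or all outside $X$. Let $N^+$ and $J^+$ be the other controls and the rows that have nodes in $X$. ∎

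**Lemma 9.** *For a pattern with $n$ controls and no conflict cycle, and for any probability measure $\mu$ on $\mathbb R^n$ with a density, there is $z$ with $\mu(z+O_j)\ge1/(n+1)$ for all rows $j$.*

*Proof:* Use induction on $n$, the case $n=0$ being trivial. Split as in Lemma 8, and put $k^\pm=|N^\pm|+1$, so that $k^++k^-=n+1$. Choose $z_i$ such that

$$\mu\{y:y_i\ge z_i\}=\frac{k^+}{n+1},\qquad\mu\{y:y_i\le z_i\}=\frac{k^-}{n+1}.$$

Condition $\mu$ on the first half-space and take its marginal on $N^+$. Apply the induction hypothesis to this measure and the rows $J^+$, obtaining the coordinates of $z$ in $N^+$.

For $j\in J^+$, the orthant $z+O_j$ contains the intersection of that half-space with the corresponding orthant in the coordinates $N^+$. Its measure is therefore at least $\frac{k^+}{n+1}\cdot\frac1{k^+}$. The rows $J^-$ are treated in the same way. ∎

*Proof of (a):* Run steps 1–3, applying Lemma 9 to the uniform measure on the remaining region, and stop if its volume becomes zero. A point $y$ removed after an evaluation at $z$ satisfies

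$$\Phi(y)\ge f_j(y)\ge f_j(z)=\Phi(z).$$

After the stated number $\nu$ of evaluations, the remaining volume is at most $(1-1/(n+1))^\nu<\varepsilon^n$.

Let $z^*\in C$ be a minimizer. The cube $z^*+\varepsilon(C-z^*)$ lies in $C$ and has volume $\varepsilon^n$, so one of its points has been removed. On this cube, $\Phi\le\psi+\varepsilon$. The best evaluated point therefore satisfies the same bound. ∎

*Proof of (b):* Use the grid in $C$ with spacing $1/\lceil1/\varepsilon\rceil$. Its minimum is within $\varepsilon/2$ of $\psi$. One evaluation locates that minimum in an interval of length 1. By bisection, it then suffices to answer $O(\ell)$ questions of the following form: find a grid point with $\Phi\le u$, or show that none exists.

Answer each question recursively. If no control is free, one evaluation suffices. Otherwise split the free controls by Lemma 8, and assume by symmetry that $|N^+|\le|N^-|$.

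The grid values of $z_i$ for which the rows $J^+$ can be satisfied form an initial segment. At most $\ell$ recursive calls find its last element or show that it is empty. That last element is the most favorable admissible value for $J^-$, so one further call, on $J^-$, settles the question.

Let $E(k)$ bound the number of evaluations with $k-1$ free controls. Then $E(1)=1$, and

$$E(k)\le\max\{\ell E(k_1)+E(k_2):\ k_1+k_2=k,\ 1\le k_1\le k/2\}.$$

Induction gives $E(k)\le k\,\ell^{\log_2k}$, because $\ell\cdot\ell^{\log_2k_1}\le\ell^{\log_2k}$. Each split requires only finding a bridge. ∎

*Proof of (c):* Run the method on the model of Lemma 7 with $g\equiv0$, for which $\psi=0$. For small $\varepsilon$, the interval $(-\tau,\tau)$ contains at least $c(S)/\varepsilon$ disjoint open intervals, each supporting a smooth $\kappa$-Lipschitz function $g\le0$ with minimum $-3\varepsilon$.

If the method makes fewer evaluations, one of these intervals contains the coordinate $z_i$ of no evaluated point. The corresponding model returns identical values and derivatives, but has $\psi=-3\varepsilon$. Both models have minimizers in $C$, and no answer is within $\varepsilon$ of both values. ∎

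## APPENDIX C

### Proof of Theorem 3

*Part (i):* Let $p$ be unopposed, and fix the other parameters. Let $\hat f_j$ be $f_j$ with $\theta_p$ at its upper bound if $r_{jp}=1$, and at its lower bound otherwise. The $\hat f_j$ form a model of $S$. Its value $\hat\psi$ satisfies $\hat\psi\ge\psi(\theta_p)$ for all $\theta_p$. The claim is that

$$\hat\psi=\max\{\psi(\theta_p^L),\psi(\theta_p^U)\}.\tag{C1}$$

Take $u$ larger than the right side. There are points $z^0$ and $z^1$ with

$$\hat f_j(z^0)\le u\ \text{ if }r_{jp}\ne1,\qquad\hat f_j(z^1)\le u\ \text{ if }r_{jp}\ne-1.$$

Say that row $j$ *gains* from control $i$ if $s_{ji}(z^1_i-z^0_i)<0$, and *loses* from it if this product is positive. Draw an arc $j\to j'$ between core rows when $j$ gains and $j'$ loses from the same control. Let $W$ be the set of core rows reachable from those with $r_{jp}=1$, including the latter.

No row of $W$ has $r_{jp}=-1$. Otherwise take a shortest directed path to such a row. It uses no control twice, since a repetition would give a shortcut. It therefore satisfies (7), contrary to assumption.

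Set $z_i=z_i^1$ if some row of $W$ gains from $i$, and $z_i=z_i^0$ otherwise.

- A row of $W$ gains from no coordinate left at $z^0$. Hence $\hat f_j(z)\le\hat f_j(z^1)\le u$.
- A core row outside $W$ loses from no coordinate moved to $z^1$. Hence $\hat f_j(z)\le\hat f_j(z^0)\le u$.

Lemma 2 now gives $\hat\psi\le u$, which proves (C1).

By (C1), the unopposed parameters of a critical point can be moved to bounds, one at a time, without decreasing $\psi$. Also, replacing $f$ by $\hat f$ preserves $\chi$ and leaves the rest of the pattern unchanged. Induction on the unopposed parameters completes the proof of (i).

*Part (ii):* By (i), condition (a) implies (b) and (c). Conversely, take a path (7). Cutting out loops makes its rows distinct. Scale $T$ so that every parameter ranges over $[-1,1]$.

By Lemma 1, choose a realization with rows $b_j$ and $\sum_{j\in J^\circ}b_j=0$. Put $L_j=b_j\cdot z+r_j\cdot\theta-B$, with $B$ so large that all $L_j\le-1$ for $\|z\|_\infty\le2$ and $\theta\in T$.

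Write $x_t=s_{j_ti_t}z_{i_t}$. For an increasing function $\alpha$ on $[-1,1]$, define

$$e_{j_0}=\alpha(\theta_p)-x_1,\qquad e_{j_t}=x_t-x_{t+1}\ \ (0<t<k),\qquad e_{j_k}=x_k+\alpha(-\theta_p).$$

Let $f_j=e_j+\eta L_j$ on the path and $f_j=L_j$ elsewhere, where $0<\eta<1/(B|J^\circ|)$. This is a model of $(S,R)$. Give the path rows weight 1 and the other core rows weight $\eta$. The weighted sum of the constraints is independent of $z$ and equals

$$\alpha(\theta_p)+\alpha(-\theta_p)+\eta\sum_{j\in J^\circ}(r_j\cdot\theta-B).\tag{C2}$$

First take $\alpha(t)=1+2t-t^2$. At any vertex, set every $x_t=\alpha(\theta_p)=\pm2$ and the other controls to zero. All $e_j$ vanish, so $\psi<0$. At $\theta=0$, (C2) exceeds 1, so $\psi(0)>0$. Thus (b) fails.

Next take $\alpha(t)=2t$. The choice $x_t=2\theta_p$, with the other controls zero, gives $\chi<0$. For fixed $z$, evaluate row $j_0$ at $\theta_p=1$, row $j_k$ at $\theta_p=-1$, and the other rows at $\theta_p=0$, with all other parameters zero. The weighted sum is then $4+2\eta-\eta B|J^\circ|>3$. Hence $\inf_z\max_\theta\Phi>0$, and (c) fails. ∎

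### Proof of Theorem 4

*Sufficiency:* Assume (a). The bounds make $\Phi$ coercive, so a minimizer exists. Each $c_j/2$ is a lower bound for $\Phi$. By Lemma 3, so is $u_K$ for each pair-free candidate $K$.

At a local minimizer, the active set contains a minimal candidate $K$ by Lemma 4. If $K$ contains a pair, the value of $\Phi$ there is $c_j/2$. Otherwise that value is at most $u_K$. In both cases it is a global lower bound, which proves (b) and (c).

*Necessity:* Apply the construction of Lemma 6 to a pair-free cycle, adding only bound rows. The rows of a cycle involve at least two controls, and at most one bound is added for each control. The resulting minimal candidate $K$ is therefore pair-free.

Choose the realizations so that $a_{j'}=-a_j$ for every pair. This is compatible with any choice on $K$. The linear model $f_j=a'_j\cdot z-1$ is then paired and violates (b).

In Lemma 7, redefine the partner of each $j\in K$ as $-2-f_j$. These partners are at most $-3/2$ at the points $z(t)$, so conclusions (i) and (ii) still hold. The resulting paired model violates (c) for the same $g$ as before.

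*Complexity:* A pair-free cycle certifies that (a) fails, so the problem is in coNP. For hardness, the forbidden-pairs construction of [23] is adapted.

Given a 3-SAT formula with $q$ clauses, take nodes $v_0,\dots,v_q$ and an arc $v_q\to v_0$. From $v_{l-1}$ to $v_l$, add one directed path for each literal occurrence in clause $l$, with new interior nodes. For every two complementary occurrences, mark one arc on each of their paths, and call the two arcs a *couple*. Make the paths long enough that the marked arcs are node-disjoint and avoid $v_0,\dots,v_q$.

A directed cycle chooses one literal from each clause. Hence the formula is satisfiable exactly when some directed cycle contains no couple.

Introduce one bounded control for each node. An unmarked arc $a\to b$ gives a row with the signs of $z_a-z_b$. A couple $a\to b$, $c\to d$ gives a pair of rows $\pm g$, where $g$ has the signs of $z_a-z_b-z_c+z_d$.

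Bound rows lie on no conflict cycle. Apart from these and $\pm g$, the controls $a$ and $c$ occur only negatively, while $b$ and $d$ occur only positively. A conflict cycle through $a$ or $b$ must therefore use $g$, and one through $c$ or $d$ must use $-g$.

It follows that in a pair-free cycle, $g$ acts as the arc $a\to b$ and $-g$ acts as the arc $c\to d$. Condition (4) forces all arcs to be traversed in the same direction. Thus a pair-free conflict cycle exists exactly when there is a directed cycle containing no couple, that is, exactly when the formula is satisfiable. ∎
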